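# SHAPE BEYOND TWO STAGES: WHEN LINEAR CORRECTIONS CONVERGE IN MULTISTAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

The SHAPE algorithm of Cheung and Powell tilts a fixed approximation of the recourse function using sampled gradients. We ask what happens when it is applied at every stage of a $T$-stage convex program. For linear-quadratic problems, any strictly convex quadratic approximations give convergence with three stages, but four stages can diverge under every nonsummable stepsize rule common to the stages. With $T$ stages, relative curvature errors of $1/\sqrt T$ are harmless, while errors of $4/\sqrt T$ can cause divergence for large $T$.

For general convex problems we give a condition that does not involve accuracy: each quadratic approximation should be at least as curved as the expected optimal value of the next stage's problem, under every tilt. This requires smooth expected values, but it allows nonsmooth costs and constraints on flows. Under this condition, with bounded states and standard regularity assumptions, the method converges almost surely when the tilts are linear in any fixed bounded features of the history. The limiting policy loses at most half the squared error with which those features represent the optimal tilts. Relaxing the condition by the factor $1+2/(T-1)$ permits divergence for large $T$.

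---

A distributor who ships stock today will reposition it tomorrow, and again the day after. One way to plan is to solve one period at a time, attaching an approximate future cost to the outgoing inventory and adjusting that cost with dual prices from the following period. Those prices are themselves computed from an approximation that is still being adjusted. It is not obvious that such a chain of corrections settles down.

For two stages, Cheung and Powell (2000) proved convergence of SHAPE, which changes only the linear term of a strongly convex approximation. Their theorem does not require the approximation to be accurate. Zhou et al. (2020) study a piecewise linear variant, also for two stages. The motivating fleet problems have many stages, however, and Godfrey and Powell (2002) report that a related forward-pass method performs poorly when travel takes several periods.

Convergent multistage methods generally use more than a linear correction. They accumulate cuts (Pereira and Pinto 1991, Lan 2022), nest one stochastic approximation loop per stage (Lan and Zhou 2021), sweep a scenario tree (Luo et al. 2026), or learn every slope of a function of a scalar state (Nascimento and Powell 2013). Multistage SHAPE is closer to temporal-difference learning with linear features. That method converges for a fixed policy (Tsitsiklis and Van Roy 1997), and for policies that respond weakly enough to the parameters (Melo et al. 2008). With greedy policies, fixed points may not exist (de Farias and Van Roy 2000), and methods that learn gradients of the value function can diverge (Fairbank and Alonso 2012).

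In this paper, we identify a curvature condition under which multistage SHAPE converges with exactly greedy decisions, vector-valued states and one sampled path per iteration. We also bound the cost of the resulting policy and show that the condition is sharp. We know of no earlier convergence theorem for SHAPE with more than two stages.

Section 1 states the problem, and §2 gives the algorithm and an example. Section 3 proves convergence. Section 4 shows that the conditions are sharp and separates three stages from four. Section 5 summarizes.

## 1. THE BASIC IDEA

Let $\mathcal F_1\subset\dots\subset\mathcal F_T$ be a filtration with $\mathcal F_1$ trivial. The state $x_t$ leaving stage $t$ belongs to $\mathcal L_t$, the space of square-integrable $\mathcal F_t$-measurable vectors of a given dimension. The problem is

$$\min_x\; F(x)=\sum_{t=1}^T F_t(x_{t-1},x_t),\qquad F_t(x_{t-1},x_t)=E f_t(x_{t-1},x_t,\omega). \tag{1}$$

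Here $f_t(x,y,\omega)$ is the least cost of turning the incoming state $x$ into the outgoing state $y$. It is convex in $(x,y)$ and equals $+\infty$ when this is infeasible. Vectors attached to the indices $0$ and $T$ are empty. The exact recourse functions are $\bar Q_T=0$ and

$$\bar Q_{t-1}(x)=E\Big[\min_y\{f_t(x,y,\omega)+\bar Q_t(y)\}\,\Big|\,\mathcal F_{t-1}\Big]. \tag{2}$$

We replace $\bar Q_t(y)$ by $\hat Q_t^0(y)+r_t^{\top}y$, where $\hat Q_t^0$ is fixed, strongly convex and differentiable. The *tilt* $r_t$ has the form $\Theta_t\phi_t$. The matrix $\Theta_t$ is learned, and $\phi_t$ is a given $\mathcal F_t$-measurable feature vector. We take $\phi_1=1$, $|\phi_t|\le1$ and $E\phi_t\phi_t^{\top}$ nonsingular. The choice $\phi_t=1$ stores one vector per stage. Indicators of the nodes of a scenario tree store one vector per node.

With two stages, the gradient that corrects $\hat Q^0_1$ is unbiased. With more, it comes from an approximation that is itself a moving average of later gradients, so each stage adds a lag. A change in the state travels forward at once, a change in the price travels backward slowly, and the two can feed an oscillation. We will see that this cannot happen if the curvature of each approximation dominates the curvature handed back by the next stage.

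## 2. A MULTISTAGE HYBRID APPROXIMATION PROCEDURE

Write $\hat Q_t^k(y)=\hat Q_t^0(y)+(\Theta_t^k\phi_t)^{\top}y$ and $\hat Q_T^k=0$. The stepsizes $a_k\in(0,1)$ are deterministic and common to all stages.

**Algorithm: Multistage SHAPE**

*Step 1.* Choose $\Theta^0$ and set $k=0$.

*Step 2.* Draw a new independent path $\omega$. For $t=1,\dots,T$, compute

$$x_t=\arg\min_y\{f_t(x_{t-1},y,\omega)+\hat Q_t^k(y)\},\qquad p_t=\nabla\hat Q_t^k(x_t), \tag{3}$$

and a dual vector $g_{t-1}$ for the incoming state, so that $(g_{t-1},-p_t)\in\partial f_t(x_{t-1},x_t,\omega)$.

*Step 3.* For $t=1,\dots,T-1$, set

$$\Theta_t^{k+1}=\Theta_t^k+a_k(g_t-p_t)\phi_t^{\top}. \tag{4}$$

*Step 4.* Increase $k$ by one and return to Step 2.

For $T=2$ this is the algorithm of Cheung and Powell. Each iteration solves $T$ single-scenario problems, and only their linear costs change between iterations. Every $\Theta$ defines a feasible policy through (3).

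### An Example

In the *transit problem*, a scalar $x$ is chosen freely in stage 1, carried unchanged through stages $2,\dots,T-1$, and charged $\frac12K_Tx^2$ in stage $T$. Nothing is random, and the optimum is $x=0$. Take $\hat Q_t^0(x)=\frac12K_tx^2$ with $K_t>0$, and $\phi_t=1$. The algorithm becomes

$$x=-r_1/K_1,\qquad p_t=K_tx+r_t,\qquad r_t^{k+1}=r_t^k+a_k(p_{t+1}-p_t), \tag{5}$$

where in this example $p_T$ stands for $K_Tx$.

Let $T=4$, $K_1=K_2=K_3=1$ and $K_4=28$. Then $r^{k+1}=(I+a_kA)r^k$, and the eigenvalues of $A$ solve $(1+s)^3=-27$. Two of them have real part $1/2$, so no stepsizes with $\sum a_k=\infty$ can prevent divergence. If instead $K_1=K_2=K_3\ge28$, Theorem 1 below gives convergence, however much the approximations overstate the curvature.

## 3. CONVERGENCE OF MULTISTAGE SHAPE

We first state the theorem. We then recall a supermartingale result, establish three properties of the approximations, prove the theorem, and apply it to two classes of problems.

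Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ of random vectors are those of $L^2$. They are summed over $t=1,\dots,T-1$ when no stage is indicated. A *pass* is a triple $(x,p,\bar g)$, with $x_t,p_t,\bar g_t\in\mathcal L_t$, such that

$$(\bar g_{t-1},-p_t)\in\partial F_t(x_{t-1},x_t),\qquad t=1,\dots,T. \tag{6}$$

Its *tilt* is $r_t=p_t-\nabla\hat Q_t^0(x_t)$, and its *residual* is $d=\bar g-p$. Adding the subgradient inequalities in (6) shows that $d\in\partial F(x)$. We call a pass *optimal* if $d=0$, since $x$ then solves (1). For fixed $\Theta$, Step 2 produces a pass with $\bar g_t=E[g_t\mid\mathcal F_t]$ and tilt $\Theta\phi=(\Theta_t\phi_t)_t$.

### Convergence Theorem

We assume the following.

**(A.1)** Each $f_t$ is an $\mathcal F_t$-measurable convex normal integrand, and $F_t$ is proper. For each $\Theta$, Step 2 returns square-integrable $x_t$ and $g_t$, measurably in $(\Theta,\omega)$.

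**(A.2)** There is an optimal pass $(x^*,p^*,p^*)$. We denote its tilt by $r^*$ and write $\Delta=F(x)-F(x^*)$.

**(A.3)** (Domination.) There are nonrandom positive definite matrices $M_1,\dots,M_{T-1}$ with the following property. For $t=2,\dots,T$ and every $r\in\mathcal L_t$, the functional

$$W(x)=\inf_{y\in\mathcal L_t}\big\{F_t(x,y)+E[\tfrac12y^{\top}M_ty+r^{\top}y]\big\}$$

is finite on $\mathcal L_{t-1}$, and $\frac12E[x^{\top}M_{t-1}x]-W(x)$ is convex.

From now on, states are measured in the norm defined by $M_t$, and slopes in the norm defined by $M_t^{-1}$. Replacing $x_t$ by $M_t^{1/2}x_t$ and each slope $p_t$ by $M_t^{-1/2}p_t$ leaves the algorithm unchanged. We may therefore take $M_t=I$ in the proof. The Frobenius norm of $\Theta$ in these coordinates is written $|\Theta|$.

**(A.4)** The map $y\mapsto\nabla\hat Q_t^0(y)-M_ty$ is Lipschitz with constant $\epsilon_t<1$. There is $\eta\in[0,1)$ such that, for all $x$,

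$$\sum_t\epsilon_t^2\|x_t-x_t^*\|^2\le2\eta^2\,(F(x)-F(x^*)).$$

The main case is $\hat Q_t^0(y)=\frac12y^{\top}M_ty$, in which (A.4) holds automatically with $\epsilon_t=\eta=0$.

Let $\Theta^\circ$ minimize $\|r^*-\Theta\phi\|$, and let $\beta$ be the minimum. Thus $\beta$ measures how well the features can represent the optimal tilts.

**(A.5)** There are constants $\sigma$ and $\gamma$ such that, for every $\Theta$,

$$\sum_t\|g_t-\bar g_t\|^2\le\sigma^2+\gamma|\Theta-\Theta^\circ|^2.$$

We write $\Delta(\Theta)$ for the excess expected cost of the policy defined by $\Theta$. The *usual stepsize conditions* are $\sum a_k=\infty$ and $\sum a_k^2<\infty$.

**THEOREM 1.** *Assume (A.1)–(A.5).*

*(i) Let $a_k\le\bar a<1-\eta$, and put $A_1=\sum_{k<N}a_k$ and $A_2=\sum_{k<N}a_k^2$. Then*

$$(1-\eta)\min_{k<N}E\Delta(\Theta^k)\le\frac{\beta^2}{2(1-\eta-\bar a)}+e^{\gamma A_2}\,\frac{|\Theta^0-\Theta^\circ|^2+\sigma^2A_2}{2A_1}. \tag{7}$$

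*(ii) Let the usual stepsize conditions hold. Suppose that either*

*(a) $\beta=0$, or*

*(b) every $\epsilon_t$ is zero and $\{x:F(x)<\infty\}$ is bounded in $L^2$.*

*Then, almost surely, $\Theta^k$ converges to a limit $\Theta^\infty$, and*

$$\lim_k\Delta(\Theta^k)=\Delta(\Theta^\infty)\le\tfrac12\beta^2. \tag{8}$$

The quantities $\beta^2$ and $\sigma^2$ are sums over stages, but no further factor depending on the horizon appears. With $a_k=N^{-1/2}$, the last term of (7) is $O(N^{-1/2})$.

The constant in (8) cannot be improved. Let stage 1 be empty, and let stage 2 observe a mean-zero $D\in[-1,1]$ and choose $x_2\in[-1,1]$. Let stage 3 charge $\frac12(x_2-D)^2$. With $\hat Q_2^0(y)=\frac12y^2$ and $\phi_2=1$, we have $r_2^*=-D$. The limiting policy is $x_2=0$, and $\Delta=\frac12ED^2=\frac12\beta^2$.

Let $\mathcal H_k$ denote the history before iteration $k$. We use the following result.

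**THEOREM 2.** (Robbins and Siegmund 1971.) *Let $U_k,V_k\ge0$ be $\mathcal H_k$-measurable, and let $b_k\ge0$ be summable constants. If*

$$E[U_{k+1}\mid\mathcal H_k]\le(1+b_k)U_k-V_k+b_k,$$

*then almost surely $U_k$ converges and $\sum V_k<\infty$.*

### Properties of the Approximations

Consider two passes, the second marked with primes, and let $\delta$ denote the second minus the first. Define the linearization error

$$D_t=F_t(x'_{t-1},x'_t)-F_t(x_{t-1},x_t)-\langle\bar g_{t-1},\delta x_{t-1}\rangle+\langle p_t,\delta x_t\rangle.$$

It is nonnegative by (6). The first lemma adapts the usual lower bound on the linearization error of a smooth convex function (Nesterov 2004, Theorem 2.1.5) to $F_t$, which need not be smooth.

**LEMMA 1.** *For $t=1,\dots,T$,*

$$D_t\ge\tfrac12\|\delta\bar g_{t-1}\|^2-\tfrac12\|\delta p_t\|^2. \tag{9}$$

PROOF. For $t=1$ the right side is nonpositive. For $t\ge2$, let

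$$G(u)=\inf_y\{F_t(u,y)+\tfrac12\|y+p'_t-x'_t\|^2\}.$$

By (6), $(\bar g'_{t-1},0)$ is a subgradient of the expression in braces at $(x'_{t-1},x'_t)$. Hence

$$G(x'_{t-1})=F_t(x'_{t-1},x'_t)+\tfrac12\|p'_t\|^2,\qquad \bar g'_{t-1}\in\partial G(x'_{t-1}).$$

The function $G$ is convex, and $G-\frac12\|\cdot\|^2$ is concave by (A.3). So $G$ is differentiable along every line, and for all $v\in\mathcal L_{t-1}$,

$$G(x'_{t-1}+v)\le F_t(x'_{t-1},x'_t)+\tfrac12\|p'_t\|^2+\langle\bar g'_{t-1},v\rangle+\tfrac12\|v\|^2.$$

For a lower bound, replace $F_t$ by its linearization at the first pass. The infimum over $y$ is then attained where $y+p'_t-x'_t=p_t$, which gives

$$G(x'_{t-1}+v)\ge F_t(x_{t-1},x_t)+\langle\bar g_{t-1},\delta x_{t-1}+v\rangle-\langle p_t,\delta x_t\rangle+\langle p_t,p'_t\rangle-\tfrac12\|p_t\|^2.$$

Comparing the two bounds yields

$$D_t+\tfrac12\|\delta p_t\|^2\ge-\langle\delta\bar g_{t-1},v\rangle-\tfrac12\|v\|^2.$$

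Take $v=-\delta\bar g_{t-1}$. $\square$

The second lemma says that a stage cannot amplify the combined effect of a state change arriving from the past and a tilt change arriving from the future.

**LEMMA 2.** *For $t=1,\dots,T$,*

$$\|\delta\bar g_{t-1}-\delta x_{t-1}\|^2+\|\delta x_t\|^2\le\|\delta x_{t-1}\|^2+\|\delta p_t-\delta x_t\|^2. \tag{10}$$

*Consequently, a pass is determined by its tilt and is a Lipschitz function of it. If every $\epsilon_t$ is zero, then*

$$\langle\delta r,\delta d\rangle\le-\tfrac12\|\delta d\|^2. \tag{11}$$

PROOF. Add to (9) the nonnegative linearization error obtained by exchanging the two passes. This gives

$$\langle\delta\bar g_{t-1},\delta x_{t-1}\rangle-\langle\delta p_t,\delta x_t\rangle\ge\tfrac12\|\delta\bar g_{t-1}\|^2-\tfrac12\|\delta p_t\|^2,$$

which is (10) after completing squares.

By (A.4), $\|\delta p_t-\delta x_t\|\le\|\delta r_t\|+\epsilon_t\|\delta x_t\|$. Thus (10) implies

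$$(1-\epsilon_t)\|\delta x_t\|\le\|\delta x_{t-1}\|+\|\delta r_t\|.$$

Induction on $t$ bounds $\delta x$ by a multiple of $\|\delta r\|$. The same then holds for $\delta p$ and, by (10), for $\delta\bar g$.

If every $\epsilon_t$ is zero, then $\delta p-\delta x=\delta r$ and $\delta\bar g-\delta x=\delta r+\delta d$. When (10) is summed over $t$, the terms $\|\delta x_t\|^2$ cancel. What remains is $\|\delta r+\delta d\|^2\le\|\delta r\|^2$, which is (11). $\square$

Thus, for dominating quadratics, the map $r\mapsto r+d$ is nonexpansive. This has a precedent. In the deterministic case $f_t=c_t(y-x)$ with $M_t=I$, Steps 2 and 3 reduce, apart from the last stage, to the resolvent splitting of Malitsky and Tam (2023) applied to the dual problem. Their analysis also rests on nonexpansiveness.

The third lemma brings in the cost of the policy.

**LEMMA 3.** *Every pass satisfies*

$$\langle r-r^*,d\rangle\le-(1-\eta)\big(\Delta+\tfrac12\|d\|^2\big). \tag{12}$$

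PROOF. Let the primed pass be the optimal one, so that $\delta\bar g=\delta p-d$. Summing (9) over $t$ gives

$$-\Delta-\langle d,\delta x\rangle\ge-\langle\delta p,d\rangle+\tfrac12\|d\|^2,$$

that is, $\langle\delta p-\delta x,d\rangle\ge\Delta+\frac12\|d\|^2$. By (A.4), $\delta r=r^*-r$ differs from $\delta p-\delta x$ by at most $\eta\sqrt{2\Delta}$ in norm. Finally,

$$\eta\sqrt{2\Delta}\,\|d\|\le\eta\big(\Delta+\tfrac12\|d\|^2\big).\qquad\square$$

**PROOF OF THEOREM 1.** Write $d(\Theta)$ for the residual of the pass with tilt $\Theta\phi$. The mean direction of the update (4) is

$$H(\Theta)=(E[d_t\phi_t^{\top}])_t.$$

For any $\Theta'$, the Frobenius inner product of $\Theta'$ and $H(\Theta)$ is $\Theta'\cdot H(\Theta)=\langle\Theta'\phi,d(\Theta)\rangle$. Since $|\phi_t|\le1$, the second moment of the update direction is at most $\|d\|^2+\sum_t\|g_t-\bar g_t\|^2$. Therefore

$$\begin{aligned}E[|\Theta^{k+1}-\Theta'|^2\mid\mathcal H_k]\le{}&|\Theta^k-\Theta'|^2+2a_k(\Theta^k-\Theta')\cdot H(\Theta^k)\\&+a_k^2\big(\|d(\Theta^k)\|^2+\sigma^2+\gamma|\Theta^k-\Theta^\circ|^2\big).\end{aligned}\tag{13}$$

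By Lemma 3 and the definition of $\beta$,

$$(\Theta-\Theta^\circ)\cdot H(\Theta)\le-(1-\eta)\big(\Delta(\Theta)+\tfrac12\|d\|^2\big)+\beta\|d\|. \tag{14}$$

*Step 1. Prove (7).*

Take $\Theta'=\Theta^\circ$ in (13), apply (14), and use

$$2\beta\|d\|-(1-\eta-a_k)\|d\|^2\le\frac{\beta^2}{1-\eta-\bar a}.$$

With $u_k=E|\Theta^k-\Theta^\circ|^2$, we obtain

$$u_{k+1}\le(1+\gamma a_k^2)u_k-2a_k(1-\eta)E\Delta(\Theta^k)+\frac{a_k\beta^2}{1-\eta-\bar a}+a_k^2\sigma^2.$$

Multiply by $\pi_k=\prod_{i\le k}(1+\gamma a_i^2)^{-1}$ and sum over $k<N$. The terms in $u_k$ telescope. Since $e^{-\gamma A_2}\le\pi_k\le1$, division by $2\sum_{k<N}\pi_ka_k$ gives (7). It does so for a weighted average of the $E\Delta(\Theta^k)$, and hence for their minimum.

*Step 2. Find a nonempty set $Z$ such that*

$$(\Theta-\Theta')\cdot H(\Theta)\le-\tfrac{1-\eta}{2}\|d(\Theta)-d(\Theta')\|^2\quad\text{for all }\Theta\text{ and all }\Theta'\in Z. \tag{15}$$

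In case (a), let $Z=\{\Theta:d(\Theta)=0\}$. This set contains $\Theta^\circ$, because a pass is determined by its tilt. The pass of any $\Theta'\in Z$ is optimal. By (A.4), its states agree with $x^*$ at every stage with $\epsilon_t>0$, so it can replace the pass of (A.2) in Lemma 3. This gives (15).

In case (b), we may take $\eta=0$. Let $Z=\{\Theta:H(\Theta)=0\}$. Then (15) follows from (11), and it remains to show that $Z$ is nonempty. Applying (10) to a given pass and the optimal one gives

$$\|r_{t-1}-r^*_{t-1}\|\le\|d_{t-1}\|+\|x_{t-1}-x^*_{t-1}\|+\|r_t-r^*_t\|.$$

The states are bounded, so backward induction shows that the tilts with $\|d\|\le2\beta$ form a bounded set. The corresponding $\Theta$ are bounded too, because each $E\phi_t\phi_t^{\top}$ is nonsingular. On a large enough sphere about $\Theta^\circ$ we thus have $\|d\|>2\beta$, and (14) shows that $H$ points inward there. Since $H$ is continuous by Lemma 2, Brouwer's theorem provides a zero.

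*Step 3. Show that $\Theta^k$ converges to a point of $Z$.*

Fix $\Theta'\in Z$. Because $d$ is Lipschitz, the last term of (13) is at most $Ca_k^2(1+|\Theta^k-\Theta'|^2)$ for some constant $C$. By (15) and Theorem 2, almost surely $|\Theta^k-\Theta'|$ converges and

$$\sum_ka_k\|d(\Theta^k)-d(\Theta')\|^2<\infty.$$

These statements hold simultaneously on a countable dense subset of $Z$. By the triangle inequality, $|\Theta^k-\Theta'|$ then converges for every $\Theta'\in Z$.

Since $\sum a_k=\infty$, the bounded sequence $\Theta^k$ has a cluster point $\Theta^\infty$ with $d(\Theta^\infty)=d(\Theta')$ for some $\Theta'\in Z$. In both cases this implies $\Theta^\infty\in Z$. Hence $|\Theta^k-\Theta^\infty|$ converges, and its limit must be zero.

*Step 4. Prove (8).*

Because $d\in\partial F(x)$, any two passes satisfy

$$|F(x')-F(x)|\le\max(\|d\|,\|d'\|)\,\|x'-x\|.$$

So $\Delta(\Theta)$ is continuous, by Lemma 2. In case (a), $\Delta(\Theta^\infty)=0$. In case (b), (14) with $H=0$ gives

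$$\Delta(\Theta^\infty)\le\beta\|d\|-\tfrac12\|d\|^2\le\tfrac12\beta^2.\qquad\square$$

### Two Classes of Problems

Dominating matrices can be found without knowing the recourse functions. Consider

$$f_1=c_1(y),\qquad f_t=\ell_t(x,\omega)+c_t(y-x,\omega)\quad(1<t<T),\qquad f_T=\ell_T(x,\omega). \tag{16}$$

For example, $x$ may be the net inventory at many locations, and $\ell_t$ the holding and backlog cost after demand. The function $c_t$ may be the cost of a network flow with random arc capacities that produces a given change in inventory. Shortages are priced here, not forbidden.

**COROLLARY 1.** *In (16), let each $c_t$ be an $\mathcal F_t$-measurable convex normal integrand that is uniformly bounded on its domain, and let the domains be nonempty and lie in a fixed ball. Let each $\ell_t$ be $\mathcal F_t$-measurable, convex, integrable and uniformly Lipschitz. Suppose that $\bar\ell_t=E[\ell_t\mid\mathcal F_{t-1}]$ has an $L$-Lipschitz gradient, where $L>0$. Then Theorem 1, including case (b), applies with any features to the separable approximations*

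$$\hat Q_t^0(y)=\tfrac12(T-t)L\,|y|^2.$$

PROOF. We work in the original coordinates, with $M_t=(T-t)LI$. Substitute $y=x+u$ in (A.3). Then $W(x)$ is the sum of $E\bar\ell_t(x)$, the quadratic $\frac12E[x^{\top}M_tx]$, and a finite infimum of affine functions of $x$. The last of these is concave, so the curvature of $W$ is at most $LI+M_t=M_{t-1}$. This proves (A.3), and (A.4) holds with $\epsilon_t=0$.

The feasible states are uniformly bounded. The dual vector $g_{t-1}$ is a subgradient of $\ell_t$ plus $p_t$, with the second term absent for $t=T$. This gives (A.1) and (A.5).

Finally, a minimizer $x^*$ exists by weak compactness. In terms of the increments $x_t-x_{t-1}$, the objective is a smooth function plus $\sum_tEc_t$. Its optimality condition is (A.2), with

$$p_t^*=E\Big[\sum_{j>t}\nabla\bar\ell_j(x^*_{j-1})\,\Big|\,\mathcal F_t\Big].\qquad\square$$

For piecewise linear holding and backlog costs, the smoothness assumption holds when the demand at each location has a bounded conditional density.

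We call a problem *linear-quadratic* if it has the following three properties.

- There are finitely many scenarios.
- Each $f_t$ is a convex quadratic restricted to an affine subspace.
- Each $\bar Q_t$ with $1\le t<T$ is a finite quadratic with a nonrandom positive definite Hessian, which we denote by $M_t$.

**COROLLARY 2.** *In a linear-quadratic problem, suppose that*

$$(1-\epsilon_t)M_t\preceq\nabla^2\hat Q_t^0\preceq(1+\epsilon_t)M_t,\qquad\sum_t\epsilon_t^2<1.$$

*Then (A.1)–(A.5) hold with $\eta^2=\sum_t\epsilon_t^2$. In particular, if $\beta=0$ and the usual stepsize conditions hold, SHAPE converges almost surely to an optimal policy. The curvature requirement is met when every $\epsilon_t\le1/\sqrt T$.*

PROOF. Changing the linear term of $\bar Q_t$ in (2) does not change the Hessian of the result. So (A.3) holds. The stage problems have unique solutions and duals, which are Lipschitz in $\Theta$. This gives (A.1) and (A.5), and (A.2) holds with $p_t^*=\nabla\bar Q_t(x_t^*)$.

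For each $t$,

$$F(x)\ge\sum_{j\le t}F_j(x_{j-1},x_j)+E\bar Q_t(x_t).$$

The right side has minimum $F(x^*)$, attained at $x^*$, and it remains convex when $\frac12\|x_t\|^2$ is subtracted. Hence $\Delta\ge\frac12\|x_t-x_t^*\|^2$ for every $t$, and (A.4) follows. $\square$

## 4. THE LIMITS OF CONVERGENCE

We return to the transit problem, which is linear-quadratic with $\beta=0$ and has no sampling noise. Put $n=T-1$. We say that SHAPE *diverges* if, for all stepsizes in $(0,1)$ with $\sum a_k=\infty$, and all initial tilts outside a proper subspace, the decisions $x^k$ are unbounded.

**LEMMA 4.** *Let*

$$\chi(w)=(1-w)\sum_{t=1}^nK_tw^{t-1}+K_Tw^n.$$

*If $\chi(1/(1+s))=0$ for some complex $s$ with positive real part, then SHAPE diverges.*

PROOF. Write (5) as $r^{k+1}=(I+a_kA)r^k$, and put $w=1/(1+s)$. Define

$$x=1,\qquad p_T=K_T,\qquad p_t=wp_{t+1}+(1-w)K_t,\qquad r_t=p_t-K_t.$$

Then $p_1=\chi(w)=0$, so $x=-r_1/K_1$ as (5) requires. Also $sr_t=p_{t+1}-p_t$. Thus $s$ is an eigenvalue of $A$.

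At step $k$, the product of a corresponding left eigenvector with $r^k$ is multiplied by $1+a_ks$, whose modulus is at least $1+a_k\operatorname{Re}s$. So $r^k$ is unbounded unless that product is initially zero.

Finally,

$$r_t^{k+1}=(1-a_k)r_t^k+a_k(p_{t+1}^k-K_tx^k).$$

If $x^k$ were bounded, backward induction on $t$ would bound every $r_t^k$. $\square$

**THEOREM 3.** *For all sufficiently large $T$, the following hold for the transit problem.*

*(i) Let $K_t=\kappa^{t-1}$ for $t=1,\dots,T$, where $\kappa=1+2/(T-1)$. With $M_t=K_t$, the curvature of $W$ in (A.3) is $\kappa M_{t-1}$, and the other assumptions hold. SHAPE diverges.*

*(ii) There are approximations whose curvatures all lie within relative error $4/\sqrt T$ of the exact ones, and for which SHAPE diverges.*

PROOF. (i) Stage $t$ hands back the curvature $K_t=\kappa K_{t-1}$. Summing the geometric series gives

$$(1-\kappa w)\chi(w)=1-w-(\kappa-1)w(\kappa w)^n.$$

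It therefore suffices to find a nonreal $s$ with positive real part such that

$$s(1+s)^n=(\kappa-1)\kappa^n. \tag{17}$$

Let $n\ge4$. For $\vartheta\in[3\pi/(2n),\,2\pi/(n+1))$, put $\alpha=2\pi-n\vartheta$, which lies in $(\vartheta,\pi/2]$. The point

$$s=e^{i\alpha}\,\frac{\sin\vartheta}{\sin(\alpha-\vartheta)}$$

satisfies $\arg(1+s)=\vartheta$ by the law of sines. Hence $s(1+s)^n$ is real and positive. It is continuous in $\vartheta$ and tends to infinity at the right endpoint. At the left endpoint it equals $\tan\vartheta\sec^n\vartheta$, which is asymptotic to $3\pi/(2n)$.

The right side of (17) is asymptotic to $2e^2/n$, which is larger. So for large $n$, (17) holds at an interior $\vartheta$, where $0<\alpha<\pi/2$.

(ii) Take $K_T=1$, so that every exact curvature is $1$, and write $K_t=1+e_t$. Then

$$\chi(w)=1+\sum_{t=1}^ne_t(1-w)w^{t-1}.$$

Let

$$m=\lceil\pi\sqrt n\,\rceil,\quad q=m\lfloor n/m\rfloor,\quad\vartheta=\pi/m,\quad\rho=(1-n^{-2})\cos\vartheta,\quad w=\rho e^{i\vartheta}.$$

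The number $s=1/w-1$ has positive real part, because $\rho<\cos\vartheta$. Put $\psi_t=\arg(1-w)+(t-1)\vartheta$, and choose

$$e_t=-\frac{2\rho^{1-t}\cos\psi_t}{q\,|1-w|}\quad(t\le q),\qquad e_t=0\quad(t>q).$$

Since $q$ is a multiple of $m$, we have $\sum_{t\le q}e^{2i\psi_t}=0$. Therefore

$$\chi(w)=1-\frac2q\sum_{t\le q}e^{i\psi_t}\cos\psi_t=0.$$

Moreover, $|1-w|\ge\sin\vartheta\sim n^{-1/2}$, while $q\sim n$ and $\rho^{-n}\to\sqrt e$. Thus

$$\max_t|e_t|\le\frac{2\sqrt e+o(1)}{\sqrt n},$$

which is less than $4/\sqrt T$ for large $T$. Apply Lemma 4. $\square$

Part (i) shows that no fixed relaxation of (A.3) works for all horizons. Part (ii) and Corollary 2 determine the tolerable error in linear-quadratic problems to within a factor of four. It remains to find the first horizon at which accuracy matters.

**THEOREM 4.** *Let $\hat Q_t^0(y)=\frac12y^{\top}K_ty$, with arbitrary positive definite $K_t$.*

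*(i) In every three-stage linear-quadratic problem, under the usual stepsize conditions, $\Theta^k$ converges almost surely. The limiting policy is optimal if $\beta=0$.*

*(ii) In the four-stage transit problem, SHAPE diverges whenever*

$$K_1K_4>(2K_1+K_2)(K_1+K_2+K_3).$$

PROOF. (i) The map $H$ is affine. Its linear part $A$ is the corresponding map for the homogeneous problem, in which linear terms are dropped and the affine subspaces are translated to the origin. We show that every eigenvalue of $A$ has negative real part.

Suppose that $A\Theta=s\Theta$ with $\operatorname{Re}s\ge0$. Let $x$ and $y$ be the complex states produced by $\Theta$ in stages 1 and 2, and let $\dagger$ denote the conjugate transpose. Put

$$\alpha_1=-x^\dagger p_1,\qquad\alpha_2=x^\dagger\bar g_1-E[y^\dagger p_2].$$

These are the values of the Hermitian forms associated with $2F_1$ and $2F_2$. They are therefore real and nonnegative, and (2) gives

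$$\alpha_2+E[y^\dagger M_2y]\ge x^\dagger M_1x. \tag{18}$$

The first-stage eigenvalue equation is $s(p_1-K_1x)=\bar g_1-p_1$. Multiplying by $x^\dagger$ yields

$$(1+s)\alpha_1+s\,x^\dagger K_1x+\alpha_2+E[y^\dagger p_2]=0. \tag{19}$$

Rotate the second-stage features so that their second moment matrix is diagonal, with entries $\lambda_j>0$. Write

$$y=\sum_jy_j\,\phi_{2j}/\sqrt{\lambda_j}+y_\perp,$$

where $y_\perp$ is orthogonal to the features. Since $\bar g_2=M_2y$, column $j$ of $\Theta_2$ satisfies

$$(s+\lambda_j)\theta_j=\sqrt{\lambda_j}\,(M_2-K_2)y_j. \tag{20}$$

With $w_j=\lambda_j/(\lambda_j+s)$, it follows that

$$E[y^\dagger p_2]=E[y_\perp^\dagger K_2y_\perp]+\sum_jy_j^\dagger\big(w_jM_2+(1-w_j)K_2\big)y_j.$$

Because $0<\operatorname{Re}w_j\le1$, this has positive real part unless $y=0$. The other terms of (19) have nonnegative real parts. Hence $y=0$ and $\alpha_2=0$. Then $x=0$ by (18), and $\Theta_2=0$ by (20). So $\bar g_1=0$, and the first-stage equation reduces to $(1+s)\Theta_1=0$. Thus $\Theta=0$, and $s$ is not an eigenvalue.

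Consequently $H$ has a unique zero $\Theta^\infty$, and there is a positive definite $P$ with $A^{\top}P+PA=-I$. The sampled updates are affine in $\Theta$ with bounded coefficients. Theorem 2, applied to the quadratic form of $P$ at $\Theta^k-\Theta^\infty$, shows that this form converges and that $\sum a_k|\Theta^k-\Theta^\infty|^2<\infty$. Hence $\Theta^k\to\Theta^\infty$. If $\beta=0$, the tilt $r^*$ reproduces the optimal pass, so $\Theta^\infty=\Theta^\circ$.

(ii) Multiplying $\chi(1/(1+s))$ by $(1+s)^3$ gives

$$K_1s^3+(2K_1+K_2)s^2+(K_1+K_2+K_3)s+K_4.$$

By the Routh–Hurwitz criterion, this cubic has a root with positive real part under the stated inequality. Apply Lemma 4. $\square$

## 5. SUMMARY

In two stages, SHAPE corrects even a poor approximation. For linear-quadratic problems with quadratic approximations, this robustness survives a third stage and is lost at the fourth. Over long horizons, accuracy is an expensive guarantee of stability, because the tolerable curvature error shrinks like $1/\sqrt T$.

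Domination is a cheaper guarantee. If each approximation is at least as curved as the problem that follows it, the corrections form a nonexpansive iteration. Under the assumptions of Theorem 1, the cost of the learned policy is then controlled by how well the features represent the optimal tilts. Excess curvature has a price: it can make those tilts more variable, and so increase $\beta$.

Theorem 1 requires approximations that are quadratic or nearly so, and expected stage values that are smooth. It therefore does not contain the two-stage theorem of Cheung and Powell, and it does not cover general linear programs with discrete demands and hard inventory constraints. Our divergence results concern a common stepsize. Whether stage-dependent stepsizes can handle those linear programs with effort polynomial in the horizon is a question we leave open.
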